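# Local bandwidth selection by averaging over windows: exact rates for Gaussian regression data streams

Claude

*Autonomous unpublished manuscript*

**Abstract** Amiri and Thiam proposed to tune a recursive local polynomial estimator of degree $p$ by averaging bandwidths selected separately on the windows of a data stream. We determine how accurately such an average can estimate the locally optimal bandwidth, whatever rule is applied to each window. We assume independent observations, a uniform design in dimension $d$, standard Gaussian errors, smoothness $s>p+1$, and a leading bias coefficient bounded away from zero. When the sign of this coefficient is known, we obtain the exact order of the relative error for any number $n$ of windows and any width $N$ above a fixed constant. The rate of the pooled sample is attained if and only if $N\gtrsim n^{(2p+2+d)/(2s-2p-2)}$, and the rate is logarithmic for fixed $N$. When the sign is unknown and $N$ is fixed, no average is consistent over the whole class. In contrast, a geometric mean attains the pooled rate once $N$ exceeds a power of $\log n$.

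## 1 Introduction

In a data stream, observations arrive in successive groups, called windows, and each window is discarded after it has been processed. Recursive smoothers suit this situation because a new window is enough to update them. Vilar and Vilar (1998) studied a recursive local polynomial estimator, Amiri and Thiam (2018) extended it to multivariate streams, and Kong and Xia (2019) compared online and offline smoothers. All these estimators need a bandwidth, which must also be chosen without returning to the past. For this purpose, the algorithm *bandwidth 1* of Amiri and Thiam (2018, Sect. 4.2) selects a bandwidth on each window and keeps the running mean. The rule applied to a window is left open, and the accuracy of the mean is not studied.

Similar devices are common for large samples. Marron (1987) introduced partitioned cross-validation, and Bhattacharya and Hart (2016) averaged rescaled cross-validation bandwidths over disjoint groups. Hall and Robinson (2009) and Barreiro-Ures et al. (2021) averaged over random subsamples. These works analyze one particular rule for a global bandwidth. The failures of distributed averaging and local tuning found by Shamir et al. (2014) and by Szabó and van Zanten (2019) also concern particular local procedures. On the other hand, the lower bounds of Stone (1980) for derivatives and of Hall and Marron (1991) for bandwidths allow access to the pooled sample, so they do not detect any cost of averaging. We know of no earlier bound on this cost that holds for every window rule.

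In this paper we give such a bound for the locally optimal bandwidth, and we construct a rule that attains it. We work with independent observations, a uniform design and standard Gaussian errors, over Hölder classes on which the leading bias coefficient stays away from zero. The lower bounds carry over to any larger model containing these streams.

The obstacle turns out to be that a bandwidth is positive. Because of this, beyond a critical number of windows, further windows improve the average only by logarithmic factors. For windows of bounded width, which is the setting of Amiri and Thiam, the rate is at best logarithmic if the sign of the bias is known, and consistency fails if it is not. Averaging the logarithms of the bandwidths removes the positivity constraint, and windows of polylogarithmic width then suffice for the pooled rate.

Our main lower bound rests on a two-point inequality for sums of nonnegative statistics, in the spirit of Chapman and Robbins (1951). Obstructions to nonnegative unbiased estimation were found in another setting by Jacob and Thiery (2015). Our first construction adapts the unbiased estimator of the reciprocal of a normal mean of known sign (Voinov and Nikulin 1993; Andrews and Armstrong 2017). The second combines a Taylor expansion on split samples (Koltchinskii and Li 2023) with multilevel differences (Giles 2008) and the truncation of Smolyak (1963).

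## 2 Bandwidth selection for data streams

### 2.1 Presentation of the model

We observe $n$ windows of width $N$,
$$\mathbf W_t=\{(\mathbf X_{t1},Y_{t1}),\dots,(\mathbf X_{tN},Y_{tN})\},\qquad Y_{tj}=r(\mathbf X_{tj})+\varepsilon_{tj},\qquad t=1,\dots,n,$$
with $\mathbf X_{tj}\in\mathbb R^d$. The value $r(0)$ is to be estimated by a recursive local polynomial of degree $p$. The function $r$ has smoothness $s>p+1$, and we write
$$m=p+1,\qquad \alpha=2m+d,\qquad \beta=s-m,\qquad \gamma=2/\alpha .$$
Note that $\alpha+2\beta=2s+d$ and $\gamma<1$.

For bandwidths $h_t=H\,(tN)^{-1/\alpha}$, the bias and variance terms in Corollary 3.3 of Amiri and Thiam (2018) give an asymptotic mean squared error proportional to $\theta(r)^2H^{2m}+c_KH^{-d}$. Here $c_K$ does not depend on $r$, and
$$\theta(r)=\sum_{|\mathbf k|=m}c_{\mathbf k}\,\partial^{\mathbf k}r(0)$$
is the leading bias coefficient. For a local linear fit with a spherical kernel, it is a multiple of the Laplacian of $r$ at $0$. Up to a constant factor, which is known in our model, the best choice of $H$ is
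$$H(r)=|\theta(r)|^{-\gamma}.\tag{1}$$
We use the asymptotic mean squared error only to motivate the target (1). Our results hold for any coefficients $c_{\mathbf k}$ that are not all zero.

### 2.2 Averaging selectors

The algorithm *bandwidth 1* is the recursion
$$\widehat h_t=(1-t^{-1})\,\widehat h_{t-1}+t^{-1}\,\tilde h(\mathbf W_t),\tag{2}$$
where $\tilde h(\mathbf W_t)>0$ is selected on $\mathbf W_t$ alone. The corresponding estimator of $H(r)$ is $(nN)^{1/\alpha}\widehat h_n$. More generally, an *averaging selector* is any statistic
$$\widehat H=\sum_{t=1}^nU_t(\mathbf W_t),\qquad U_t\ge0.\tag{3}$$
The measurable functions $U_t$ may depend on $t$, $n$, $N$ and the model. Thus (3) allows any window rule, any deterministic nonnegative weights and any rescaling. A *geometric selector* is a statistic $\widehat H$ such that $\log\widehat H=\sum_tU_t(\mathbf W_t)$ with real-valued $U_t$. One obtains such a selector by running (2) on the logarithms of the bandwidths.

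For a class $\mathcal F$ of regression functions, the best relative error of an average is
$$\mathcal R_{n,N}(\mathcal F)=\inf_{\widehat H}\ \sup_{r\in\mathcal F}\ \mathbb E_r\min\Big\{1,\Big|\frac{\widehat H}{H(r)}-1\Big|\Big\},$$
where the infimum is over the selectors (3). The loss is bounded, so the lower bounds are not produced by rare large errors.

## 3 Rates with respect to the number and the width of the windows

### 3.1 Assumptions and main results

Let $\mathcal H(R)$ be the set of functions on $[-1,1]^d$ whose derivatives of order less than $s$ are bounded by $R$, those of order $\lceil s\rceil-1$ being Hölder with exponent $s-\lceil s\rceil+1$ and constant $R$. Let $\mathcal P$ be the space of polynomials of degree less than $s$, and let $q=\dim\mathcal P$. We make the following assumptions.

**(A1)** The variables $\mathbf X_{tj}$ and $\varepsilon_{tj}$ are all independent, $\mathbf X_{tj}$ is uniform on $[-1,1]^d$, and $\varepsilon_{tj}\sim\mathcal N(0,1)$.

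**(A2)** The radius $R$ is large enough that $\mathcal H(R/2)$ contains a polynomial $r_0$ with $\theta(r_0)=1$.

**(A3)** $N\ge q$.

We consider the classes
$$\mathcal F_+=\{r\in\mathcal H(R):1\le\theta(r)\le2\},\qquad \mathcal F_\pm=\{r\in\mathcal H(R):1\le|\theta(r)|\le2\},$$
which correspond to a known and an unknown sign of the bias. Assumption (A2) makes them nondegenerate. Assumption (A3) matters only for the upper bounds: a rule may ignore observations, so a lower bound for width $N$ also holds for narrower windows.

Throughout, $c$ and $C$ are positive constants depending only on $d,p,s,R$ and the $c_{\mathbf k}$. The benchmark is the minimax rate for a derivative of order $m$ from the pooled sample (Stone 1980),
$$\rho^*_{n,N}=(nN)^{-\beta/(2s+d)}.$$

To describe the rate of an average, set $\log_+u=\max(0,\log u)$ and define, for $0<b\le1$,
$$I_N(b)=\min_{0<k\le N}\Big\{\frac1{kb^{2m}}+k\log_+\frac{k}{Nb^d}\Big\},\tag{4}$$
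where $k$ is real. The function $I_N$ is continuous and decreases from $\infty$ to $1/N<\log2$. Hence the equation
$$I_N(b)=\log(1+nb^{2\beta})\tag{5}$$
has a unique solution $b_{n,N}$. We put $\rho_{n,N}=b_{n,N}^{\beta}$.

**Theorem 3.1** *Assume (A1)–(A3). For every $n\ge1$,*
$$c\,\rho_{n,N}\le\mathcal R_{n,N}(\mathcal F_+)\le C\rho_{n,N}.$$
*The lower bound also holds for power means of any order $a\ne0$, that is, when $\widehat H^a$ has the form (3). The constant $c$ then depends on $a$.*

Informally, an average can react to a feature of $r$ at scale $b$ only through windows whose likelihood ratio differs from one by about $b^\beta$. The second term in (4) is the cost, in log-probability, of placing $k$ design points within distance $b$ of the origin. The first is the cost of a sufficiently large deviation of their errors.

The next result makes the rate explicit.

**Corollary 3.1** *Assume (A1)–(A3), let $n\to\infty$ with $N=N(n)$, and put $\ell=\log n$.*

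*(a) If $N\le\ell/\log\ell$, then $\mathcal R_{n,N}(\mathcal F_+)\asymp(N\ell)^{-\beta/(2m)}$.*

*(b) If $\ell/\log\ell\le N\le\ell^{u}$ for a fixed $u<1+d/m$, then $\mathcal R_{n,N}(\mathcal F_+)\asymp(\ell^2/\log\ell)^{-\beta/(2m)}$.*

*(c) If $\ell^{1+d/m}\le N\le n^{u}$ for a fixed $u<\alpha/(2\beta)$, then $\mathcal R_{n,N}(\mathcal F_+)\asymp(N\ell)^{-\beta/\alpha}$.*

*(d) $\mathcal R_{n,N}(\mathcal F_+)=O(\rho^*_{n,N})$ if and only if $n^{\alpha/(2\beta)}=O(N)$.*

When the sign of the bias is unknown, there is a further error that no number of windows can reduce.

**Theorem 3.2** *Assume (A1)–(A3). For every $n\ge1$,*
$$c\big(\rho_{n,N}+e^{-CN}\big)\le\mathcal R_{n,N}(\mathcal F_\pm)\le C\big(\rho_{n,N}+e^{-cN}\big).$$
*If $N$ is fixed, no sequence of averaging selectors converges in probability to $H(r)$ for every $r\in\mathcal F_\pm$.*

The only power mean left out of Theorem 3.1 is the geometric mean. It behaves differently.

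**Theorem 3.3** *Assume (A1)–(A3).*

*(a) If $n\ge2$ and $N\ge(\log n)^{5(2s+d)/\beta}$, there is a geometric selector such that*
$$\sup_{r\in\mathcal F_\pm}\mathbb E_r\log^2\big(\widehat H/H(r)\big)\le C(\rho^*_{n,N})^2 .$$

*(b) If $N=o(\log n)$, then for every sequence of geometric selectors and every $u>0$,*
$$n^{u}\sup_{r\in\mathcal F_+}\mathbb E_r\log^2\big(\widehat H/H(r)\big)\to\infty .$$

Since $\min(1,|e^x-1|)\le2|x|$, part (a) also gives the rate $\rho^*_{n,N}$ for the loss of Sect. 2.2.

These theorems concern averages of bandwidths over disjoint windows. They do not restrict selectors that revisit old data. Nor do they restrict selectors that update pilot estimates of derivatives and convert them into a bandwidth afterwards, as in Yang and Yao (2023).

## 4 Applications

We first describe the rules that attain the upper bounds. They use the final number $n$ of windows and the laws specified in (A1). Their purpose is to show that the bounds are exact, and we do not propose them for practical use.

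### 4.1 A window rule for the arithmetic mean

Let $\mathbf p$ be the vector of an orthonormal basis of $\mathcal P$ under the uniform law on $[-1,1]^d$. The Gram matrix of points $\mathbf u_1,\dots,\mathbf u_k$ is $G_k=k^{-1}\sum_i\mathbf p(\mathbf u_i)\mathbf p(\mathbf u_i)^{\mathsf T}$. For $k\ge q$ independent uniform points, $G_k$ is almost surely nonsingular and $\mathbb E\|G_k-\mathrm{Id}\|^2\le C/k$. We can therefore fix $c_G>0$ such that
$$g_k:=\mathbb P(G_k\succeq c_G\,\mathrm{Id})\ge\max\{1/2,\ 1-C/k\}\quad\text{for all }k\ge q.\tag{6}$$

Write $b_*=b_{n,N}$ and $\rho=\rho_{n,N}$. The rule depends on a constant $A\ge1$ and on a level $0<\Lambda\le\log(1/\rho)$. It is used when $b_*$ is below a small constant.

**Arithmetic rule**

1. Let $k_*$ attain the minimum in (4) at $b_*$, and set $k=\max(q,\lceil k_*/8\rceil)$.
2. For $0<\lambda\le\Lambda$, set $b_\lambda=Ab_*\max(1,\lambda)^{1/m}$. Let $E_\lambda$ be the event that the window has at least $k$ design points in $[-b_\lambda,b_\lambda]^d$ and that the first $k$ of them, divided by $b_\lambda$, have Gram matrix at least $c_G\,\mathrm{Id}$. Set $\pi_\lambda=\mathbb P(E_\lambda)$.
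3. On $E_\lambda$, fit $\widehat P\in\mathcal P$ to these $k$ observations by least squares. Write $\theta(\widehat P)=\sum_ia_iY_i$ and $v_\lambda=\sum_ia_i^2$.
4. Return
$$T=\frac1{\Gamma(\gamma)}\int_0^\Lambda T_\lambda\,\lambda^{\gamma-1}d\lambda,\qquad T_\lambda=\frac{\mathbb 1_{E_\lambda}}{\pi_\lambda}\exp\Big(-\lambda\,\theta(\widehat P)-\frac{\lambda^2v_\lambda}2\Big).$$

The selector is $n^{-1}\sum_tT(\mathbf W_t)$. Adding $\rho$ to $T$ makes it strictly positive without changing the rate.

### 4.2 A window rule for the geometric mean

Fix a bounded function $\phi$, supported in $[-1,1]^d$, such that $\mathbb E[\phi(\mathbf X)P(\mathbf X)]=\theta(P)$ for all $P\in\mathcal P$. For one observation and $b\le1$, let $Z_b=b^{-m-d}\phi(\mathbf X/b)Y$. Taylor's formula gives, uniformly over $\mathcal H(R)$,
$$|\mathbb E_rZ_b-\theta(r)|\le Cb^\beta,\qquad \mathbb E_rZ_b^2\le Cb^{-\alpha}.\tag{7}$$

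**Geometric rule**

1. Set $J=\lceil(\log_2n)/(2s+d)\rceil$ and $b_j=2^{-j}N^{-1/(2s+d)}$ for $j\ge0$. Split the window into three nearly equal parts, and split the third part into $J+1$ nearly equal groups.
2. Let $\tilde\theta$ be a point of $[-2,-1]\cup[1,2]$ nearest to the mean of $Z_{b_0}$ over the first part. Let $\bar Z$ be the mean of $Z_{b_J}$ over the second part.
3. In group $i$, let $\widehat\Delta_0^{(i)}$ be the mean of $Z_{b_0}-\tilde\theta$. For $1\le j\le J$, let $\widehat\Delta_j^{(i)}$ be the mean of $Z_{b_j}-Z_{b_{j-1}}$.
4. Return $e^{-\gamma B}$, where
$$B=\log|\tilde\theta|+\frac{\bar Z-\tilde\theta}{\tilde\theta}+\sum_{k=2}^{J+1}\frac{(-1)^{k-1}}{k\,\tilde\theta^k}\sum_{\substack{j_1,\dots,j_k\ge0\\ j_1+\dots+j_k\le J}}\ \prod_{i=1}^k\widehat\Delta^{(i)}_{j_i}.$$

The selector is the geometric mean of the $n$ returned values.

### 4.3 The local linear case

Take $d=p=1$ and $s=4$, so that $q=4$ and $\rho^*_{n,N}=(nN)^{-2/9}$. Under (A1)–(A3), the best relative errors of an arithmetic mean have the following orders.

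| Width of the windows | Known sign | Unknown sign |
|---|---|---|
| fixed $N\ge4$ | $(\log n)^{-1/2}$ | $1$ |
| $N\asymp n^u$, $0<u<5/4$ | $(N\log n)^{-2/5}$ | $(N\log n)^{-2/5}$ |
| $N\asymp n^u$, $u\ge5/4$ | $(nN)^{-2/9}$ | $(nN)^{-2/9}$ |

The geometric mean attains $(nN)^{-2/9}$ for every $u>0$.

## 5 Proofs

The values of $c$ and $C$ may change from one occurrence to the next. Numbered constants are fixed.

### 5.1 Proof of Theorem 3.1

We begin with three lemmas. Let $\varrho(b)=I_N(b)/\log(1+nb^{2\beta})$, so that $\varrho(b_*)=1$.

**Lemma 5.1** *For $0<b\le1$ and $A\ge1$,*
$$I_N(b/A)\ge A^mI_N(b),\qquad \min\Big\{\frac1{eNb^\alpha},\frac2{b^m}\Big\}\le I_N(b)\le\frac1{Nb^\alpha}.\tag{8}$$
*Moreover, $b_*/b$ lies between $1$ and $\varrho(b)^{1/m}$, and $Nb_*^{2s+d}\le2$.*

*Proof* The objective in (4) at $(k,b/A)$ is at least $A^m$ times its value at $(k/A^m,b)$. This gives the first inequality. The choice $k=Nb^d$ gives the upper bound. If $k\le eNb^d$, the objective is at least $1/(eNb^\alpha)$. Otherwise it is at least $1/(kb^{2m})+k\ge2b^{-m}$.

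It follows that $\varrho(b)$ and $b^m\varrho(b)$ are both decreasing, which proves the assertion on $b_*/b$. Finally, $b_*^{2\beta}\log2\le\log(1+nb_*^{2\beta})=I_N(b_*)\le1/(Nb_*^\alpha)$. $\square$

The next lemma is where positivity enters. It replaces the $\chi^2$ divergence of the usual two-point argument by a thresholded version.

**Lemma 5.2** *Let $P_1\ll P_0$ be two laws for a window, with $L=dP_1/dP_0$. Let $\mathbb E_i$ denote expectation when the windows are independent with law $P_i$. Put $c_0=1/100$, let $0<|\delta|\le1$, and suppose that*
$$n\,\mathbb E_0\big(|L-1|-c_0|\delta|\big)_+^2\le c_0.\tag{9}$$
*Then every $S=\sum_tU_t(\mathbf W_t)$ with $U_t\ge0$ satisfies*
$$\mathbb E_0\min(|\delta|,|S-1|)+\mathbb E_1\min(|\delta|,|S-1-\delta|)\ge c_0|\delta|.$$

*Proof* Suppose that the conclusion fails. Let $\lambda=\pi/|\delta|$ and $\Phi_i=\mathbb E_ie^{\mathrm i\lambda S}$. We have $|e^{\mathrm i\lambda x}-1|\le\lambda\min(|\delta|,|x|)$ and $e^{\mathrm i\lambda\delta}=-1$. Hence $|\Phi_0-e^{\mathrm i\lambda}|+|\Phi_1+e^{\mathrm i\lambda}|\le\pi c_0$, and so
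$$|\Phi_0|\ge1-\pi c_0,\qquad|\Phi_1-\Phi_0|\ge2-\pi c_0.\tag{10}$$
Put $\varphi_t=\mathbb E_0e^{\mathrm i\lambda U_t}$ and $V_t=e^{\mathrm i\lambda U_t}-\varphi_t$. Then
$$\sum_t\mathbb E_0|V_t|^2=\sum_t(1-|\varphi_t|^2)\le-\log|\Phi_0|^2\le1.$$

Under $P_0$, the event $S\le2$ has probability at least $1-c_0$. Therefore $\prod_t\mathbb E_0e^{-U_t}=\mathbb E_0e^{-S}\ge e^{-3}$. Since $U_t\ge0$, it follows that
$$\sum_t\mathbb E_0\min(1,U_t)\le2\sum_t\big(1-\mathbb E_0e^{-U_t}\big)\le6 .$$
Consequently $\sum_t\mathbb E_0|V_t|\le2\sum_t\mathbb E_0|e^{\mathrm i\lambda U_t}-1|\le12\lambda$.

Each $\Phi_i$ is a product of $n$ factors of modulus at most one, so $|\Phi_1-\Phi_0|\le\sum_t|\mathbb E_0V_t\{L(\mathbf W_t)-1\}|$. We use $|L-1|\le c_0|\delta|+(|L-1|-c_0|\delta|)_+$, the Cauchy–Schwarz inequality and (9) to obtain
$$|\Phi_1-\Phi_0|\le12\pi c_0+\sqrt{c_0}<1/2 .$$
This contradicts (10). $\square$

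**Lemma 5.3** *Let $Z\sim\mathcal N(0,1)$, $V>0$ and $L=\exp(\sqrt VZ-V/2)$. For $0<\tau\le1$,*
$$\mathbb E(|L-1|-\tau)_+^2\le CV\exp\Big(3V-\frac{\tau^2}{16V}\Big).$$

*Proof* By Taylor's formula, $\mathbb E(L-1)^4=e^{6V}-4e^{3V}+6e^V-3\le21V^2e^{6V}$. If $|L-1|>\tau$, then $|\log L|>\tau/2$, and hence $\sqrt V|Z|>(\tau-V)/2$. This event has probability at most
$$2\exp\{-(\tau-V)_+^2/(8V)\}\le2e^{1/4}\exp\{-\tau^2/(8V)\}.$$
The Cauchy–Schwarz inequality concludes the proof. $\square$

**Lower bound.** We treat a power mean of order $a\ne0$, and allow the constants to depend on $a$. The arithmetic mean is the case $a=1$.

Choose a smooth $\psi$ supported in $[-1,1]^d$, with $|\psi|\le1$ and $0<\theta(\psi)\le1$, such that $b^s\psi(\cdot/b)\in\mathcal H(R/2)$ for all $b\le1$. A small multiple of $r_0$ times a cutoff function has these properties. Let $b=b_*/A$, where $A$ is a large constant, and let
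$$r_1=r_0+b^s\psi(\cdot/b).$$
Both $r_0$ and $r_1$ belong to $\mathcal F_+$. Moreover $H(r_0)^a=1$ and $H(r_1)^a=1+\delta$ with $cb^\beta\le|\delta|\le Cb^\beta$. For $A$ large, we have $|\delta|\le1$ and $3b^{2s}\le1$. The constants below do not depend on $A$.

We verify (9) for the laws of a window under $r_0$ and $r_1$. Let $\nu$ be the number of design points of the window in $[-b,b]^d$. It is binomial with mean $\mu=Nb^d$. Given the design, $L$ has the form in Lemma 5.3 with $V\le\nu b^{2s}$, and $L=1$ if $V=0$. The bound in that lemma increases with $V$, so
$$\mathbb E_0(|L-1|-c_0|\delta|)_+^2\le Cb^{2s}\,\mathbb E\Big[\nu\exp\Big(3\nu b^{2s}-\frac{c_1}{\nu b^{2m}}\Big)\mathbb 1_{\nu\ge1}\Big].\tag{11}$$

Write $I=I_N(b)$ and $c_2=\min(1,e^{-3}c_1)$. Taking $k=e^{-3}\nu$ in (4) gives
$$c_2I\le\frac{c_1}{\nu b^{2m}}+\nu\log_+\frac{\nu}{e^3\mu}.$$
The expectation on the right of (11) is therefore at most
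$$e^{-c_2I}\,\mathbb E\Big[\nu\,e^{3\nu b^{2s}}\max\Big(1,\frac\nu{e^3\mu}\Big)^{\nu}\Big].$$
In the last expectation, the values $\nu\le e^3\mu$ contribute at most $C\mu$, because $\mu b^{2s}\le2$ by Lemma 5.1. Since $\mathbb P(\nu=j)\le(e\mu/j)^j$, the other values contribute at most $\sum_jje^je^{-2j}\le C$.

By (8), $b^{2m}(\mu+1)\le1+1/I$. Using $e^x-1\le\min(1,x)e^x$, we conclude that
$$n\,\mathbb E_0(|L-1|-c_0|\delta|)_+^2\le Cnb^{2\beta}(1+1/I)e^{-c_2I}\le\frac{Cnb^{2\beta}}{e^{c_2I}-1}.$$
If $c_2A^m\ge1$, then (8) and (5) give $e^{c_2I}-1\ge nb_*^{2\beta}$. The last display is then at most $CA^{-2\beta}$, so (9) holds for a large fixed $A$.

We apply Lemma 5.2 to $S=\widehat H^a$. Since $\min(|\delta|,|\widehat H^a-H^a|)\le C\min(1,|\widehat H/H-1|)$, the risk at $r_0$ or at $r_1$ is at least $c|\delta|\ge c\rho$.

**Upper bound.** The risk never exceeds one, so we may assume that $b_*$ is smaller than any prescribed constant. We use the rule of Sect. 4.1. Put
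$$y=I_N(b_*)=\log(1+n\rho^2).$$
By (A3), $k\le N$. Since $k\ge k_*/8$,
$$\frac1{kb_*^{2m}}\le8y.\tag{12}$$

On $E_\lambda$, the weights satisfy $|a_i|\le C/(kb_\lambda^m)$, and $\sum_ia_iP(\mathbf X_i)=\theta(P)$ for all $P\in\mathcal P$. Write $\theta=\theta(r)$. Let $e_\lambda=\sum_ia_ir(\mathbf X_i)-\theta$ on $E_\lambda$, and $e_\lambda=0$ otherwise. Taylor's formula and (12) give
$$|e_\lambda|\le C_1b_\lambda^\beta,\qquad \lambda^2v_\lambda\le\frac{C_1\lambda^2}{kb_\lambda^{2m}}\le8C_1A^{-2m}y.$$
Fix $A$ so that $\lambda^2v_\lambda\le y/2$. As $\lambda\le\log(1/\rho)$, for small $b_*$ we have $b_\lambda\le1$ and
$$w_\lambda:=C_1\lambda b_\lambda^\beta\le\min\{1,\ C\rho(1+\lambda)^{1+\beta/m}\}.$$

We next show that
$$\log(1/\pi_\lambda)\le y/2.\tag{13}$$
Let $\nu$ now be binomial with parameters $N$ and $b_*^d$, and let $\mu=Nb_*^d$. Given which design points fall in a cube, these points are independent and uniform on it. As $b_\lambda\ge b_*$, we obtain $\pi_\lambda\ge g_k\,\mathbb P(\nu\ge k)$.

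If $k=q$, then $\pi_\lambda\ge b_*^{dq}/2$, whereas $y\ge1/(8qb_*^{2m})$ by (12). This gives (13) for small $b_*$.

If $k>q$, then $k\le k_*/4$, and there are two cases.

- If $k\le\mu/2$, Cantelli's inequality gives $-\log\mathbb P(\nu\ge k)\le\log(1+4/\mu)\le2/k$.
- If $k>\mu/2$, form $k$ disjoint groups of $\lfloor N/k\rfloor$ observations. Each group meets $[-b_*,b_*]^d$ with probability at least $1-e^{-\mu/(2k)}\ge\mu/(4k)$. Hence $-\log\mathbb P(\nu\ge k)\le k\log(4k/\mu)\le(k_*/4)\log_+(k_*/\mu)\le y/4$.

In both cases, (6) and (12) give $\log(1/\pi_\lambda)\le y/4+C/k\le y/4+Cb_*^{2m}y$. This proves (13).

Now write $T_\lambda=e^{-\lambda\theta}e^{-\lambda e_\lambda}Q_\lambda$, where
$$Q_\lambda=\pi_\lambda^{-1}\mathbb 1_{E_\lambda}\exp\Big(-\lambda\sum_ia_i\varepsilon_i-\frac{\lambda^2v_\lambda}{2}\Big).$$
Conditioning on the design shows that $\mathbb EQ_\lambda=1$ and $\mathbb EQ_\lambda^2\le\pi_\lambda^{-1}e^{y/2}\le1+n\rho^2$. Since $|e^{-\lambda e_\lambda}-1|\le2w_\lambda$, every $r\in\mathcal H(R)$ satisfies
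$$|\mathbb E_rT_\lambda-e^{-\lambda\theta}|\le2w_\lambda e^{-\lambda\theta},\qquad\|T_\lambda-e^{-\lambda\theta}\|_2\le e^{-\lambda\theta}\big(3\sqrt n\,\rho+2w_\lambda\big).\tag{14}$$

For $\theta\ge1$ we have $\theta^{-\gamma}=\Gamma(\gamma)^{-1}\int_0^\infty e^{-\lambda\theta}\lambda^{\gamma-1}d\lambda$. The range $\lambda>\Lambda$ contributes at most $e^{-\Lambda}$, because $\gamma<1$. Integrating (14) and using Minkowski's inequality, we obtain for $r\in\mathcal F_+$
$$|\mathbb E_rT-H(r)|\le C(\rho+e^{-\Lambda}),\qquad\|T-H(r)\|_2\le C(\sqrt n\,\rho+e^{-\Lambda}).\tag{15}$$
With $\Lambda=\log(1/\rho)$, the mean of $n$ independent copies of $T$ has mean squared error at most $C\rho^2$. Since $H(r)\ge1/2$, the theorem follows. $\square$

### 5.2 Proof of Corollary 3.1

By Lemma 5.1, if both sides of (5) are of order $\ell$ at some $b$, then $b_*\asymp b$. For each of the three choices of $b$ below, the right side is of order $\ell$. It remains to examine $I_N(b)$.

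(a) Take $b=(N\ell)^{-1/(2m)}$. The first term in (4) is at least $\ell$. The choice $k=N$ gives $I_N(b)\le\ell+Nd\log(1/b)=O(\ell)$.

(b) Take $b=(\ell^2/\log\ell)^{-1/(2m)}$ and $k_0=\ell/\log\ell\le N$. Then $\log\{k_0/(Nb^d)\}\asymp\log\ell$, so both terms in (4) are of order $\ell$ at $k_0$. One term decreases in $k$ and the other increases, so $I_N(b)\asymp\ell$.

(c) Take $b=(N\ell)^{-1/\alpha}$. Then $1/(Nb^\alpha)=\ell\le b^{-m}$, and (8) gives $I_N(b)\asymp\ell$.

(d) Let $b=(nN)^{-1/(2s+d)}$ and
$$z=nb^{2\beta}=1/(Nb^\alpha)=(n^\alpha N^{-2\beta})^{1/(2s+d)}.$$
If $z$ is bounded, so is $\varrho(b)\le z/\log(1+z)$, and hence $b_*=O(b)$. Suppose that $z\to\infty$ along a subsequence. Then $b^{-m}\ge z^{m/\alpha}$, and for each fixed $A$, (8) shows that $I_N(Ab)$ is at least of order $z^{m/\alpha}$. This eventually exceeds $\log(1+A^{2\beta}z)$, so $b_*/b\to\infty$ along the subsequence. $\square$

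### 5.3 Proof of Theorem 3.2

**Lower bound.** By Theorem 3.1, only the term $e^{-CN}$ needs a proof. Let $S=\sum_tU_t$ be an averaging selector, and let $\mathcal E(r)$ be its risk at $r\in\mathcal F_\pm$. Since $H(r)\le1$, the loss equals one whenever $S\ge2$. Replacing each $U_t$ by $\min(U_t,2)$ therefore leaves the loss unchanged, and we assume that $U_t\le2$.

We have $\mathbb P_r(S\ge2)\le\mathcal E(r)$. When the partial sums first reach $2$, they are below $4$. The remaining sum is independent of the past and stochastically smaller than $S$. By induction, $\mathbb P_r(S\ge4j)\le\mathcal E(r)^j$ for $j\ge1$. It follows that
$$|\mathbb E_rS-H(r)|\le C\mathcal E(r)\quad\text{whenever }\mathcal E(r)\le1/2.\tag{16}$$

For window $t$, put $\xi_t=\sum_jr_0(\mathbf X_{tj})Y_{tj}$ and $\sigma_t^2=\sum_jr_0(\mathbf X_{tj})^2\le R^2N$. With the expectation taken under $r\equiv0$, define
$$M(z)=\sum_t\mathbb E\big[U_t\exp(z\xi_t-z^2\sigma_t^2/2)\big].$$
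This function is entire, and $M(z)=\mathbb E_{zr_0}S$ for real $z$. For complex $z$ with $|z|\le2$,
$$\big|e^{z\xi_t-z^2\sigma_t^2/2}\big|\le e^{4\sigma_t^2}\big(e^{2\xi_t-2\sigma_t^2}+e^{-2\xi_t-2\sigma_t^2}\big).$$
Because $U_t\ge0$, this yields
$$|M(z)|\le e^{4R^2N}\{M(2)+M(-2)\},\qquad|z|\le2.\tag{17}$$

Let $\mathcal E=\sup_{\mathcal F_\pm}\mathcal E(r)$. We may assume that $\mathcal E\le1/2$. As $\alpha$ is an integer, $F(z)=z^2M(z)^\alpha-1$ is entire, and $F(0)=-1$. By (1) and (16), $|F|\le C\mathcal E$ on $[1,3/2]$. By (16) at $\pm2r_0$ and (17), $|F|\le e^{CN}$ on the disc $|z|\le2$.

Let $\omega\in(0,1)$ be the harmonic measure at $0$ of the segment $[1,3/2]$ in this disc slit along the segment. The two-constants theorem (Ransford 1995, Sect. 4.3) states that $|F(0)|\le M_1^\omega M_2^{1-\omega}$ if $|F|\le M_1$ on the segment and $|F|\le M_2$ on the circle. Hence $1\le(C\mathcal E)^\omega e^{CN}$, which gives $\mathcal E\ge ce^{-CN}$.

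Finally, let $N$ be fixed and suppose that a sequence of averaging selectors is consistent at every $r\in\mathcal F_\pm$. By (16) and (17), the corresponding functions $F$ are eventually uniformly bounded on the disc, and they tend to zero at every point of $[1,3/2]$. By Vitali's theorem they tend to zero at the origin. This contradicts $F(0)=-1$.

**Upper bound.** We may assume that $N\ge2q$. Let $N'=\lceil N/2\rceil$ and $\rho'=\rho_{n,N'}$. Replacing $k$ by $kN'/N$ in (4) shows that $I_{N'}\le2I_N$, so $\rho'\le C\rho_{n,N}$ by Lemma 5.1. We may also assume that $\rho'$ is below a small constant.

Fix $b$ so that the bias in (7) is at most $1/2$. Let $\hat\sigma\in\{-1,1\}$ be the sign of the mean of $Z_b$ over $N-N'$ observations of the window. The variable $Z_b$ is sub-Gaussian, uniformly in $r$. Hence $\hat\sigma$ differs from the sign of $\theta(r)$ with probability at most $e^{-c_3N}$.

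Apply the arithmetic rule to the other $N'$ observations, with responses $\hat\sigma Y$ and level $\Lambda=\min\{\log(1/\rho'),c_3N/12\}$. Given a correct sign, (15) holds with $\rho'$. Given a wrong sign, (14) with $\theta\ge-2$ yields $\mathbb ET\le Ce^{3\Lambda}$ and $\mathbb ET^2\le Ce^{6\Lambda}(1+n\rho'^2)$. Since $e^{6\Lambda-c_3N}\le e^{-c_3N/2}$, we obtain
$$|\mathbb E_rT-H(r)|\le C(\rho'+e^{-cN}),\qquad\mathbb E_r\{T-H(r)\}^2\le C(n\rho'^2+e^{-cN}).$$
Averaging over the $n$ windows completes the proof. $\square$

### 5.4 Proof of Theorem 3.3

**(a)** If $N$ is bounded, so is $n$, and $\widehat H=1$ suffices. We therefore take $N$ large and use the rule of Sect. 4.2. Let $\eta=b_0^\beta=(Nb_0^\alpha)^{-1/2}$. The assumption on $N$ gives $J\le C\eta^{-1/5}$, so $J^4\eta$ is as small as we wish. Moreover,
$$\eta2^{-J\beta}\asymp\eta\,2^{J\alpha/2}n^{-1/2}\asymp\rho^*_{n,N}.$$
Writing $\theta=\theta(r)$, it is thus enough to prove that
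$$\big|\mathbb E_rB-\log|\theta|\big|\le C\eta2^{-J\beta},\qquad\big\|B-\log|\theta|\big\|_2\le C\eta2^{J\alpha/2}.\tag{18}$$

We first control $\tilde\theta$. Let $N_1$ be the size of the first part of the window, and let $\zeta=\pm2Z_{b_0}/(N_1\eta)$. Then
$$|\zeta|\le C(Nb_0^d)^{-1/2}\,|Y|\,\mathbb 1\{\mathbf X\in[-b_0,b_0]^d\},$$
and $Nb_0^d\ge1$. Hence $\mathbb Ee^{\zeta-\mathbb E\zeta}\le\exp(\mathbb E\zeta^2e^{|\zeta|})\le e^{C/N}$. The projection in step 2 at most doubles the error. By (7), the variable $D=1+|\tilde\theta-\theta|/\eta$ therefore satisfies $\mathbb Ee^D\le C$, and so
$$\mathbb ED^k\le(Ck)^k\quad\text{for all }k\ge1.\tag{19}$$

Next,
$$\Big|\log|\theta|-\log|\tilde\theta|-\sum_{k=1}^{J+1}\frac{(-1)^{k-1}}{k\,\tilde\theta^k}(\theta-\tilde\theta)^k\Big|\le|\theta-\tilde\theta|^{J+2}.\tag{20}$$
If $\theta$ and $\tilde\theta$ have the same sign, this is Taylor's formula. Otherwise $x=|\theta-\tilde\theta|\ge2$, and the left side is at most $1+x+\dots+x^{J+1}\le x^{J+2}$. By (19), the right side of (20) has expectation at most $(CJ\eta)^{J+2}\le\eta2^{-J\beta}$.

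Let $\Delta_0=\mathbb E_rZ_{b_0}-\tilde\theta$, and let $\Delta_j=\mathbb E_r(Z_{b_j}-Z_{b_{j-1}})$ for $j\ge1$. By (7), $\sum_{j\ge0}\Delta_j=\theta-\tilde\theta$ and $|\Delta_j|\le CD\eta2^{-j\beta}$. Given $\tilde\theta$, the variable $\widehat\Delta_j^{(i)}$ has mean $\Delta_j$ and second moment at most $C(D^2+J)\eta^22^{j\alpha}$, and different groups are independent.

We compare the conditional mean of each term of $B$ with the corresponding term of (20). For the linear term, the difference is at most $Cb_J^\beta=C\eta2^{-J\beta}$. For the term of degree $k\ge2$, it is at most
$$(CD\eta)^k\sum_{j_1+\dots+j_k>J}2^{-\beta(j_1+\dots+j_k)}\le(CD\eta)^k\,2^{-\beta(J-1)}\big(1-2^{-\beta/J}\big)^{-k}\le(CDJ\eta)^k\,2^{-J\beta}.$$
As $k\le J+1$, (19) bounds the expectation of the last quantity by $(CJ^2\eta)^k2^{-J\beta}$. Since
$$\sum_{k\ge2}(CJ^2\eta)^k\le CJ^4\eta^2\le\eta,\tag{21}$$
the first part of (18) follows.

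For the second part, both $\log|\tilde\theta|-\log|\theta|$ and $\bar Z-\tilde\theta$ have $L^2$ norm at most $C\eta2^{J\alpha/2}$. The term of degree $k$ contains at most $(J+1)^k$ products. In each of them $j_1+\dots+j_k\le J$, so its second moment is at most
$$(C\eta^2)^k\,\mathbb E(D^2+J)^k\,2^{J\alpha}\le(CJ\eta)^{2k}\,2^{J\alpha}.$$
The term of degree $k$ therefore has $L^2$ norm at most $(CJ^2\eta)^k2^{J\alpha/2}$. Together with (21), this proves (18).

**(b)** Let $S=\log\widehat H=\sum_tU_t$. Let $\mathcal E^2$ be the supremum in the statement, which we may assume to be finite. For $z\in[1,2]$, put $M(z)=\mathbb E_{zr_0}S$. Then
$$|M(z)+\gamma\log z|\le\mathcal E,\qquad\sum_t\operatorname{Var}_{zr_0}U_t\le\mathcal E^2.$$

Let $\sigma_t$ be as in Sect. 5.3, and let $\mathrm{He}_k$ denote the Hermite polynomials. The likelihood ratio of $(z+x)r_0$ to $zr_0$ in window $t$ is $\sum_kx^k\sigma_t^k\,\mathrm{He}_k(Z_t')/k!$, where $Z_t'$ is standard normal given the design. The series converges in $L^2$, its terms with $k\ge1$ are centered, and $\mathbb E\,\mathrm{He}_k(Z_t')^2=k!$. The Cauchy–Schwarz inequality therefore gives
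$$|M^{(k)}(z)|\le\sqrt n\,\mathcal E\sqrt{k!}\,(R^2N)^{k/2},\qquad k\ge1.$$

Take finite differences of order $k$ with step $1/k$ on $[1,2]$. In absolute value:

- the difference of $\gamma\log z$ is at least $\gamma(k-1)!\,(2k)^{-k}\ge\gamma(4e)^{-k}$;
- the difference of $M(z)+\gamma\log z$ is at most $2^k\mathcal E$;
- the difference of $M$ is at most $\sqrt n\,\mathcal E\,(R^2N/k)^{k/2}$.

Hence
$$\gamma(4e)^{-k}\le\mathcal E\big\{2^k+\sqrt n\,(R^2N/k)^{k/2}\big\}.$$
Let $k=\lceil v\log n\rceil$ with $v>0$ fixed. Since $N=o(\log n)$, the second term in braces tends to zero. Thus $\mathcal E\ge cn^{-v\log(8e)}$ for large $n$. As $v$ is arbitrary, the result follows. $\square$

## References

Amiri A, Thiam B (2018) Regression estimation by local polynomial fitting for multivariate data streams. Stat Papers 59:813–843

Andrews I, Armstrong TB (2017) Unbiased instrumental variables estimation under known first-stage sign. Quant Econ 8:479–503

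Barreiro-Ures D, Cao R, Francisco-Fernández M, Hart JD (2021) Bagging cross-validated bandwidths with application to big data. Biometrika 108:981–988

Bhattacharya A, Hart JD (2016) Partitioned cross-validation for divide-and-conquer density estimation. arXiv preprint

Chapman DG, Robbins H (1951) Minimum variance estimation without regularity assumptions. Ann Math Stat 22:581–586

Giles MB (2008) Multilevel Monte Carlo path simulation. Oper Res 56:607–617

Hall P, Marron JS (1991) Lower bounds for bandwidth selection in density estimation. Probab Theory Relat Fields 90:149–173

Hall P, Robinson AP (2009) Reducing variability of crossvalidation for smoothing-parameter choice. Biometrika 96:175–186

Jacob PE, Thiery AH (2015) On nonnegative unbiased estimators. Ann Stat 43:769–784

Koltchinskii V, Li M (2023) Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint

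Kong E, Xia Y (2019) On the efficiency of online approach to nonparametric smoothing of big data. Stat Sin 29:185–201

Marron JS (1987) Partitioned cross-validation. Econom Rev 6:271–283

Ransford T (1995) Potential theory in the complex plane. Cambridge University Press, Cambridge

Shamir O, Srebro N, Zhang T (2014) Communication-efficient distributed optimization using an approximate Newton-type method. In: Proceedings of the 31st international conference on machine learning, pp 1000–1008

Smolyak SA (1963) Quadrature and interpolation formulas for tensor products of certain classes of functions. Soviet Math Dokl 4:240–243

Stone CJ (1980) Optimal rates of convergence for nonparametric estimators. Ann Stat 8:1348–1360

Szabó B, van Zanten H (2019) An asymptotic analysis of distributed nonparametric methods. J Mach Learn Res 20(87):1–30

Vilar JA, Vilar JM (1998) Recursive estimation of regression functions by local polynomial fitting. Ann Inst Stat Math 50:729–754

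Voinov VG, Nikulin MS (1993) Unbiased estimators and their applications, vol 1: univariate case. Kluwer, Dordrecht

Yang Y, Yao F (2023) Online estimation for functional data. J Am Stat Assoc 118:1630–1644
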